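\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\veps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator*{\avg}{avg}

\title{Multiscale domain decomposition for optimal transport:\\ freezing, and a near-linear solver based on flow updates}
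\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain decomposition solves a large optimal transport problem by repeatedly optimizing the plan on small overlapping cells. On fine grids it can freeze in suboptimal states. Two remedies have been proposed, a coarse-to-fine multiscale scheme and flow updates, and experiments suggested that the first is enough. We prove that in the worst case it is not. With a bounded number of sweeps per level, the multiscale scheme fails to converge for some smooth, nearly uniform densities. To stay within a bounded number of pixels of the solution on a grid of side $n$, its entropic version needs order $n^2$ sweeps.

We then show that flow updates remove the obstruction whenever the Brenier map is bi-Lipschitz. For a suitable fixed cell size, every plan that is stationary under unregularized cell solves and flow updates lies within $O(1)$ pixels of the Brenier map in quadratic mean. This leads to a multiscale algorithm for two images with $N$ pixels of width $h$ that reaches map error $O(h)$ and suboptimality $O(h^2)$. It uses $O(N)$ cell solves and $O(N\log N)$ arithmetic operations, in every fixed dimension.
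\end{abstract}

\section{Introduction}
\subsection{Motivation}

\paragraph{Optimal transport between images.}
Let $\mu,\nu$ be probability densities on $X=Y=[0,1]^d$ and let $\Pi(\mu,\nu)$ be the set of their couplings. By Brenier's theorem \cite{Bre}, the solution of
\begin{equation}
\min_{\pi\in\Pi(\mu,\nu)}\la c,\pi\ra,\qquad \la c,\pi\ra:=\int |x-y|^2\,d\pi(x,y),
\end{equation}
is induced by a map $T=\nabla\phi$ with $\phi$ convex. In practice the marginals are images with $N=n^d$ pixels of width $h=1/n$. A natural goal is then to approximate $T$ to order $h$, the accuracy of the discretization, with work roughly proportional to $N$.

Coarse-to-fine solvers \cite{Mer,OR,Sch} and the back-and-forth method \cite{JL} come close to this in experiments, but proven bounds are weaker. The grid problem reduces to a min-cost flow problem with $O(N^{1+1/d})$ arcs \cite{ABGV}, for which \cite{CKL} gives the running time $N^{1+1/d+o(1)}$. The recent near-linear bound of Maggioni \cite{Mag} concerns an accuracy that stays fixed as $N$ grows.

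\paragraph{Domain decomposition and freezing.}
Benamou's domain decomposition method \cite{Ben}, extended to entropic transport by Bonafini and Schmitzer \cite{BS}, cuts $X$ into small cells and re-optimizes the plan over each of them. Alternating between overlapping partitions lets mass cross the cell boundaries. A large-scale rotation of the plan is almost invisible within one cell. The iteration can therefore stall as the cells shrink, which is called \emph{freezing} \cite{BMS}.

\paragraph{Two remedies.}
The implementation in \cite{BS} is multiscale: it performs a few sweeps on each grid of a dyadic hierarchy and passes the result to the next grid. Medina and Schmitzer \cite{MS} proposed instead to add \emph{flow updates}, which shift mass along cycles of neighbouring cells in the manner of the Angenent--Haker--Tannenbaum flow \cite{AHT}. The combination is called the \emph{hybrid scheme}. In their experiments the multiscale scheme did not freeze, and flow updates added to it almost always vanished. They asked for a proof that multiscale domain decomposition avoids freezing, and whether flow updates can be made competitive with it.

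\subsection{Contributions and outline}

\paragraph{The multiscale scheme freezes.}
Section \ref{sec:freeze} answers the first question negatively in every dimension $d\ge2$. Fine texture in a marginal can be invisible on the coarse levels and still turn into a macroscopic curl upon refinement. With a bounded number of sweeps per level, the resulting error persists at all finer resolutions. To maintain an error $O(h)$, the entropic scheme needs order $n^2$ sweeps, that is, order $N^{1+2/d}$ cell solves (Theorem \ref{thm:freeze}, Corollary \ref{cor:freeze}). This happens even if the coarse problem is solved exactly.

\paragraph{Stationary points of the hybrid scheme.}
Section \ref{sec:rigid} shows that the curl is the only obstruction when $T$ is bi-Lipschitz. If a plan is monotone over a fixed range of pixels, its distance to $T$ is bounded by its non-gradient part plus $O(h)$. Such a plan therefore has error $O(h)$ if no nearest-neighbour flow update improves it (Theorem \ref{thm:stationary}). No regularity of the plan is assumed. For entropic plans the same bound holds up to the width of the blur.

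\paragraph{A near-linear solver.}
Section \ref{sec:solver} combines flow updates with the multiscale hierarchy. We round the marginals to equal atoms, use unregularized cell problems on $d+1$ staggered partitions, and revisit a cell only when its content has changed. The scheme reaches map error $O(h)$ and suboptimality $O(h^2)$ with $O(N)$ cell solves. The flow updates can be found without a min-cost flow solver, and the whole computation takes $O(N\log N)$ operations (Theorem \ref{thm:main}). The result covers all positive H\"older densities. We are not aware of an earlier $O(N\log N)$ bound at this accuracy.

\paragraph{Related ideas.}
For linear elliptic equations, the dependence of a purely coarse-to-fine method on its iteration schedule is the subject of cascadic multigrid theory \cite{BD}. The closest local criterion for discrete optimality is Schmitzer's shielding condition \cite{Sch}, which is exact but uses neighbourhoods that depend on the plan. Testing convexity along finitely many lattice directions is the idea of wide stencil schemes \cite{Obe}. Charging work to the decrease of an integer objective is familiar from scaling algorithms \cite{GT}. Our search for flows uses the multilevel basis of Bramble, Pasciak and Xu \cite{BPX} and Gabow's Euler splitting \cite{Gab}.

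\section{Background}
\subsection{Setting and notation}

\begin{itemize}
\item Throughout, $d\ge2$, $X=Y=[0,1]^d$, and $e_1,\dots,e_d$ are the coordinate vectors.
\item On \emph{level} $\ell\ge1$ we write $n=2^\ell$, $h=h_\ell=1/n$ and $N=n^d$. \emph{Pixels} are the dyadic cubes of side $h$. We identify them with their centres, which form the grid $\Gamma$. The measures $\mu^\ell,\nu^\ell$ place the mass of each pixel at its centre.
\item For a plan $\pi$ we set $\err(\pi):=(\int|y-T(x)|^2d\pi)^{1/2}$. We denote by $\gap(\pi)$ the difference between $\la c,\pi\ra$ and the optimal cost between the marginals of $\pi$.
\item The conditional law of $y$ given $x$ under $\pi$ is $\pi_x$. Its mean, as a function of $x$, is the \emph{barycentric map}.
\item Outside Section \ref{sec:freeze}, constants $C$ and $O(\cdot)$ depend only on $d$ and on the parameters $M,\lambda,\Lambda$ below.
\end{itemize}

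\begin{assumption}\label{ass}
The densities of $\mu$ and $\nu$ take values in $[1/M,M]$ for an integer $M$. The potential satisfies $\lambda I\le\nabla^2\phi\le\Lambda I$ in the sense of distributions, where $0<\lambda\le1\le\Lambda$.
\end{assumption}

This holds for positive H\"older densities, as one sees by reflecting them evenly to the torus $\R^d/2\Z^d$ and applying the periodic $C^{2,\alpha}$ regularity theorem of \cite{CE}. Under Assumption \ref{ass}, $T$ is a bi-Lipschitz bijection of the cube. It preserves the faces:
\begin{equation}\label{eq:faces}
T_a(x)=x_a\qquad\text{if } x_a\in\{0,1\}.
\end{equation}
Indeed, suppose $x_a=0<T_a(x)$. For small $t>0$ we have $T(x)-te_a=T(x')$ with $x'\ne x$, and then $\lambda|x'-x|^2\le -t\,x_a'\le0$. The other face is treated in the same way.

\subsection{Discrete transport problems}

In this subsection and in Sections \ref{sec:rigid} and \ref{sec:solver} we use \emph{pixel units}, that is, we dilate $X$ and $Y$ by $n$. Then $\Gamma=\{\frac12,\dots,n-\frac12\}^d$, the bounds on $\nabla^2\phi$ are unchanged, and $\err$ and $\gap$ are multiplied by $n$ and $n^2$.

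\begin{definition}[Admissible plans]\label{def:adm}
A probability measure $\pi$ on $\Gamma\times\Gamma$ is \emph{admissible} if its first marginal gives each pixel a mass in $[\frac1{MN},\frac MN]$, and if some plan $\bar\pi$ with the same marginals is supported on $\{(z,y):|y-T(z)|\le(1+\Lambda)(1+\sqrt d)\}$. We then glue the two plans into a random triple $(x,y,z)$ with $(x,y)\sim\pi$ and $(z,y)\sim\bar\pi$, and set
\[
\xi:=z-x,\qquad \Xi:=1+(\E|\xi|^2)^{1/2}.
\]
\end{definition}

Every plan in $\Pi(\mu^\ell,\nu^\ell)$ is admissible: obtain $\bar\pi$ by rounding the Brenier plan to pixel centres. The next lemma is a discrete form of a standard stability argument, see \cite{Gig}.

\begin{lemma}\label{lem:equiv}
For an admissible plan,
\begin{equation}\label{eq:coercive}
\tfrac\lambda2\,\E|\xi|^2-C\Xi\le\E[y\cdot\xi]\le C\Xi^2 .
\end{equation}
The quantities $\Xi^2$, $1+\err(\pi)^2$ and $1+\gap(\pi)$ are comparable up to factors $C$.
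\end{lemma}

\begin{proof}
Since $x$ and $z$ have the same law,
$\E[T(z)\cdot\xi]=\E[\phi(x)-\phi(z)-T(z)\cdot(x-z)]$. This lies between $\frac\lambda2\E|\xi|^2$ and $\frac\Lambda2\E|\xi|^2$, and \eqref{eq:coercive} follows from $|y-T(z)|\le C$. The claim on $\err$ follows from $\lambda|\xi|\le|T(z)-T(x)|\le\Lambda|\xi|$. Finally, $\la c,\pi-\bar\pi\ra=2\E[y\cdot\xi]$. Applying \eqref{eq:coercive} to an optimal plan gives $\gap(\bar\pi)\le C$, and applying it to $\pi$ gives the claim on $\gap$.
\end{proof}

\subsection{Multiscale domain decomposition and flow updates}\label{sec:dd}

A \emph{sweep} with parameter $\veps\ge0$ on level $\ell$ uses a partition of $X$ into unions of pixels $X_J$, the \emph{composite cells}. On each $X_J\times Y$ it replaces the plan by one with the same marginals that minimizes
\begin{equation}\label{eq:objective}
\la c,\pi\ra+\veps\KL(\pi\,|\,\mu^\ell\otimes\nu^\ell).
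\end{equation}
\emph{Refinement} to level $\ell+1$, as in \cite[Section 6]{BS}, uses a partition into unions of level-$\ell$ pixels called \emph{basic cells}. If $B$ is the basic cell containing $x$ and $\hat y$ is the parent pixel of $y$, the refined plan is
\begin{equation}\label{eq:refine}
\pi'(x,y):=\pi(B\times\{\hat y\})\,\frac{\mu^{\ell+1}(x)}{\mu(B)}\,\frac{\nu^{\ell+1}(y)}{\nu^\ell(\hat y)}.
\end{equation}

\begin{definition}[Multiscale scheme]\label{def:multi}
A \emph{multiscale scheme} with constant $\Theta$ starts on a fixed level. On each level $\ell$ it performs $k_\ell$ sweeps, obtaining a plan $\pi^\ell$, and then refines. All cells on level $\ell$ have diameter at most $\Theta h_\ell$. The sweeps on that level form at most $\Theta$ \emph{stages}, each with a constant $\veps\le\Theta h_\ell^2$. All choices on level $\ell$ depend only on $\mu^\ell,\nu^\ell$. The scheme is \emph{entropic} if moreover $\veps\ge h_\ell^2/\Theta$ in every stage.
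\end{definition}

With exact cell solves, the schemes of \cite{BS,MS} are entropic and have bounded $k_\ell$.

We use flow updates in the form of \cite[Section 3.1], with single pixels as vertices and nearest neighbours as edges. Such an update moves an amount $w(x,x')\ge0$ of the conditional law $\pi_x$ from $x$ to its neighbour $x'$, with equal inflow and outflow at each pixel. If $m$ is the barycentric map, the transport cost decreases by $2\sum w(x,x')\,m(x)\cdot(x'-x)$. Hence no flow update lowers it if and only if
\begin{equation}\label{eq:noflow}
\sum_{x\to x'}m(x)\cdot(x'-x)\le0\quad\text{along every directed cycle of neighbouring pixels.}
\end{equation}

\section{Freezing of the multiscale scheme}\label{sec:freeze}

We construct two problems that coincide on the coarse levels, and a linear functional of the plan that distinguishes their solutions but hardly changes along the iteration. In this section we use the original units. Constants depend only on $d$, $\Theta$ and a fixed field $v\in C_c^\infty((0,1)^d;\R^d)$ with $\ddiv v=0$ and $\int|v|^2=1$.

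\subsection{Test problem}

Let $\mu$ be the Lebesgue measure on $X$. Fix a level $\ell_0$ and put $H:=h_{\ell_0}$. For $\kappa\in\R$ define
\begin{equation}
\nu_\kappa:=(1+\ddiv P)\,dy,\qquad P_a(y):=\kappa H\,v_a(y)\bigl(1-\cos(2\pi y_a/H)\bigr).
\end{equation}
The field $P$ has no flux through the faces of the level-$\ell_0$ pixels. Thus $\nu_\kappa^\ell=\mu^\ell$ for $\ell\le\ell_0$. Also $\|\ddiv P\|_{C^\alpha}\le C|\kappa|H^{-\alpha}$ for $0\le\alpha\le1$.

\begin{lemma}\label{lem:testreg}
There is $\kappa_0\in(0,1]$, independent of $H$, such that for $|\kappa|\le\kappa_0$ the pair $(\mu,\nu_\kappa)$ satisfies Assumption \ref{ass} with $M=2$, $\lambda=\frac12$, $\Lambda=2$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_{\mathcal A}$ be the $\ell^1$ norm of the Fourier coefficients on $\R^d/2\Z^d$. It is submultiplicative and dominates the supremum norm. Extend $f:=\ddiv P$ evenly in each coordinate. It is a combination, with coefficients $O(\kappa)$, of a fixed number of fixed smooth functions multiplied by Fourier modes. Hence $\|f\|_{\mathcal A}\le C|\kappa|$.

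The polynomial $\mathcal N(A):=\det(I+A)-1-\operatorname{tr}A$ has only terms of degree at least two, and $\mathcal N(\nabla^2u)$ has mean zero for every periodic $u\in C^2$. The operators $\partial_a\partial_b\Delta^{-1}$ have norm at most one for $\|\cdot\|_{\mathcal A}$. For small $\kappa$, the map $g\mapsto f-\mathcal N(\nabla^2\Delta^{-1}g)$ is therefore a contraction of the set of coordinatewise even $g$ with mean zero and $\|g\|_{\mathcal A}\le2\|f\|_{\mathcal A}$. Its fixed point gives an even function $u=\Delta^{-1}g$ with $\det(I+\nabla^2u)=1+f$ and $|\nabla^2u|\le\frac12$.

The map $y\mapsto y+\nabla u(y)$ is a diffeomorphism of $\R^d$ and the gradient of a convex function. Its $a$-th component increases strictly in $y_a$ and, by evenness, equals $y_a$ when $y_a\in\{0,1\}$. It thus maps $Y$ onto $X$ and $\nu_\kappa$ to $\mu$, so it is $T^{-1}$.
\end{proof}

Let $[y]$ be the centre of the level-$\ell_0$ pixel containing $y$. Our functional is the weighted mean displacement
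\begin{equation}
A(\pi):=\int v([y])\cdot(x-[y])\,d\pi(x,y).
\end{equation}

\begin{lemma}\label{lem:target}
For $|\kappa|\le\kappa_0$, $L\ge\ell_0$ and $\pi\in\Pi(\mu^L,\nu_\kappa^L)$,
\[
|A(\pi)+\kappa H|\le C\bigl(H^2+h_L+\err(\pi)\bigr).
\]
\end{lemma}

\begin{proof}
Since $T^{-1}$ is Lipschitz, up to $O(h_L+\err(\pi))$ the value $A(\pi)$ equals
\[
\int v([y])\cdot(T^{-1}(y)-y)\,d\nu_\kappa+\int v([y])\cdot(y-[y])\,d\nu_\kappa .
\]
We have $\int|T^{-1}(y)-y|^2d\nu_\kappa\le dH^2$, because $\nu_\kappa$ can be transported to $\mu$ within the level-$\ell_0$ pixels. Replacing $v([y])$ by $v(T^{-1}(y))$ thus changes the first integral by $O(H^2)$. It then becomes $\int v\cdot(x-\nabla\phi)\,dx=0$. Integrating by parts on each level-$\ell_0$ pixel turns the second integral into $-\int v([y])\cdot P(y)\,dy=-\kappa H+O(H^2)$.
\end{proof}

\subsection{Evolution of the mean displacement}

Write $W(\pi):=\la c,\pi\ra^{1/2}$. In the next two lemmas we run a multiscale scheme on $(\mu,\nu_\kappa)$ and assume that $W(\pi^{\ell_0})\le KH$ for some $K\ge1$.

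\begin{lemma}\label{lem:energy}
All iterates after $\pi^{\ell_0}$ satisfy $W\le CKH$. The decrements of the objective \eqref{eq:objective}, summed over all sweeps on the levels $\ell>\ell_0$, are at most $CK^2H^2$.
\end{lemma}

\begin{proof}
Within a stage, \eqref{eq:objective} equals $W^2-\veps\mathcal H$ up to a constant, where $\mathcal H\ge0$ is the conditional Shannon entropy of $y$ given $x$. By Jensen's inequality,
\[
\mathcal H\le\int\frac{|x-y|}{h}\,d\pi+\max_x\log\sum_{y}e^{-|x-y|/h}\le \frac Wh+C .
\]
Hence $0\le\veps\mathcal H\le Ch(W+h)$. If a stage starts with the value $W_0$, all its iterates satisfy $W^2\le W_0^2+Ch(W+h)$, and so $W\le W_0+Ch$. Refinement moves mass by at most $Ch$, so it also increases $W$ by at most $Ch$. Summing over the levels proves the first claim.

The decrement during a stage exceeds the decrement of $W^2$ by at most $CKHh$, and refinement increases $W^2$ by at most $CKHh$. The second claim follows by telescoping.
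\end{proof}

\begin{lemma}\label{lem:drift}
For $L>\ell_0$, with sums over $\ell_0<\ell\le L$,
\[
|A(\pi^L)-A(\pi^{\ell_0})|\le CKH\Bigl(H+\sum k_\ell h_\ell\Bigr).
\]
For an entropic scheme the left side is also at most $CK^2H^2(1+\sum k_\ell)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\pi\to\pi'$ be a sweep or a refinement on level $\ell$. Denote the cells it uses by $X_J$ and choose points $x_J\in X_J$. On each $X_J\times Y$ the step preserves the distribution of $[y]$. It also preserves the integrals of affine functions of $x$; for refinement this holds because $\mu$ is uniform. Consequently
\[
A(\pi')-A(\pi)=\int g\,d(\pi'-\pi),\qquad g:=\bigl(v([y])-v(x_J)\bigr)\cdot(x-x_J)\quad\text{on }X_J\times Y.
\]
Since $|g|\le Ch_\ell(|x-y|+H)$, Lemma \ref{lem:energy} gives $\int g^2d(\pi+\pi')\le C(KHh_\ell)^2$. Each step thus changes $A$ by at most $CKHh_\ell$, which proves the first bound.

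Now consider an entropic sweep with decrement $\delta$. On each cell $\pi'$ has the form $e^{(\alpha_J(x)+\beta_J(y)-c(x,y))/\veps}\mu^\ell\otimes\nu^\ell$, which gives $\delta=\veps\KL(\pi|\pi')$ as in \cite[Lemma 3]{BS}. The divergence dominates $\sum(\sqrt\pi-\sqrt{\pi'})^2$. By Cauchy--Schwarz,
\[
\Bigl|\int g\,d(\pi'-\pi)\Bigr|\le\Bigl(2\int g^2d(\pi+\pi')\Bigr)^{1/2}(\delta/\veps)^{1/2}\le CKH\sqrt\delta .
\]
Sum over the sweeps, using Cauchy--Schwarz and Lemma \ref{lem:energy}. The refinements contribute at most $CKH^2$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Persistence of the refinement error]\label{thm:freeze}
There is $c_0>0$ with the following property. Let $0<\kappa\le\kappa_0$, and suppose that a multiscale scheme satisfies $W(\pi^{\ell_0})\le KH$ for uniform marginals, where $K\ge1$. Then for one of the two targets $\nu_{\pm\kappa}$,
\[
\err(\pi^L)\ge c_0\kappa H
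\]
for every $L$ such that $h_L\le c_0\kappa H$ and one of the following holds:
\begin{enumerate}
\item[(i)] $K\bigl(H+\sum_{\ell_0<\ell\le L}k_\ell h_\ell\bigr)\le c_0\kappa$;
\item[(ii)] the scheme is entropic and $K^2H\bigl(1+\sum_{\ell_0<\ell\le L}k_\ell\bigr)^{1/2}\le c_0\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
The plan $\pi^{\ell_0}$ is the same for the targets $\mu$, $\nu_\kappa$ and $\nu_{-\kappa}$. Choose the sign so that $|A(\pi^{\ell_0})\pm\kappa H|\ge\kappa H$. Either condition implies $H\le c_0\kappa$. Lemmas \ref{lem:target} and \ref{lem:drift} then give $\kappa H\le Cc_0\kappa H+C\err(\pi^L)$. Take $c_0$ small.
\end{proof}

\begin{corollary}[Freezing]\label{cor:freeze}\leavevmode
\begin{enumerate}
\item[(a)] Consider a multiscale scheme with at most $k$ sweeps per level, and let $0<\alpha<1$. There are smooth densities $\nu$, arbitrarily close to $1$ in $C^\alpha$, for which $\liminf_{L\to\infty}\err(\pi^L)>0$.
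\item[(b)] Suppose an entropic multiscale scheme achieves $\err(\pi^\ell)\le Kh_\ell$ on all levels, for all data satisfying Assumption \ref{ass} with $M=2$, $\lambda=\frac12$, $\Lambda=2$. Then there are $J$ and $c_1>0$, depending on $K$, such that for each large $\ell_0$ some such data force it to perform at least $c_14^{\ell_0}$ sweeps on the levels $\ell_0+1,\dots,\ell_0+J$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We may assume $k\ge1$. Run the scheme with $\nu=\mu$, so that $\err=W$. If $\liminf_L W(\pi^L)>0$ we are done. Otherwise, note that all steps after level $\ell$ together move mass by at most $Ckh_\ell$. Hence $W(\pi^\ell)\le Ckh_\ell$ for every $\ell$. Apply Theorem \ref{thm:freeze} with $K=Ck$ and $\kappa=H^\beta$, where $\alpha<\beta<1$. Condition (i) follows from $Ck^2H\le c_0H^\beta$, so it holds for all $L$ once $H$ is small. The $C^\alpha$ distance of the density to $1$ is $O(H^{\beta-\alpha})$.

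(b) We may assume $K\ge1$. The uniform problem gives $W(\pi^{\ell_0})\le KH$. Take $\kappa=\kappa_0$ and $L=\ell_0+J$ with $K2^{-J}<c_0\kappa_0$. The conclusion of Theorem \ref{thm:freeze} would contradict the assumed accuracy, so condition (ii) must fail.
\end{proof}

\begin{remark}
By Lemma \ref{lem:equiv}, in case (a) the suboptimality also stays bounded away from zero. Since (a) allows $\veps=0$, the effect is not caused by entropic blur. These are worst-case statements, and they are compatible with the good behaviour on Gaussian mixtures reported in \cite{BS,MS}.
\end{remark}

\section{Stationary points of the hybrid scheme}\label{sec:rigid}

We return to pixel units. Suppose for a moment that an admissible plan has the form $y=\nabla p(x)$ with $p$ convex. Then $\E[y\cdot\xi]\le\E[p(z)-p(x)]=0$, and \eqref{eq:coercive} gives $\Xi\le C$. Flow updates provide an approximate potential $p$. Cell solves, however, provide convexity only along finitely many lattice directions, and we have no Lipschitz bound on the plan with which to interpolate between them. The two lemmas of Section \ref{sec:fields} replace such a bound.

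\subsection{Almost monotone fields}\label{sec:fields}

For a function $F$ on the pixels or on the edges $(x,x+e_a)$ of $\Gamma$, write $\|F\|^2:=N^{-1}\sum|F|^2$. The gradient of $p:\Gamma\to\R$ is the edge function $Dp(x,x+e_a):=p(x+e_a)-p(x)$.

\begin{definition}
Let $s\ge1$ be an integer. A field $m:\Gamma\to[0,n]^d$ is \emph{$s$-monotone} if
\[
(m(x')-m(x))\cdot(x'-x)\ge-\tfrac\lambda4|x'-x|^2\qquad\text{whenever }|x'-x|_\infty\le s.
\]
To any field $m$ we associate its error $\eta:=m-T$ and the edge functions
\[
\bar m(x,x+e_a):=\frac{m_a(x+e_a)+m_a(x)}2,\qquad j(x,x+e_a):=\frac{m_a(x+e_a)-m_a(x)}2 .
\]
We write $\bar m=Dp+r$ with $r$ orthogonal to all gradients, and call $r$ the \emph{curl part} of $m$.
\end{definition}

The first lemma says that the increments of $m$ are of lower order than its error.

\begin{lemma}\label{lem:incr}
Let $m$ be $1$-monotone.
\begin{enumerate}
\item[(i)] On a row $x^1,\dots,x^n$ of pixels in direction $e_a$, put $b_t:=m_a(x^t)$, $b_0:=0$ and $b_{n+1}:=n$. Summing over the rows in all directions,
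\begin{equation}\label{eq:incr}
\|j\|^2\le \frac1N\sum_{\rm rows}\sum_{t=0}^n(b_{t+1}-b_t)^2\le C(1+\|\eta\|).
\end{equation}
\item[(ii)] Let $g_s(x)$ be the sum of $1+|j|+|r|$ over the edges within $\ell^\infty$ distance $s+1$ of $x$. If $x,x+\zeta\in\Gamma$ and $|\zeta|_\infty\le s$, then
\begin{equation}\label{eq:step}
|p(x+\zeta)-p(x)-m(x)\cdot\zeta|\le C_s\,g_s(x),
\end{equation}
where $C_s$ may also depend on $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\beta_t:=\eta_a(x^t)$ and $\beta_0=\beta_{n+1}:=0$. By \eqref{eq:faces}, the numbers $b_t-\beta_t$, $0\le t\le n+1$, are values of $T_a$ at points spaced at most one apart. The increments of $b$ are at least $-1$, so those of $\beta$ are at least $-2\Lambda$.

The increments of $\beta|\beta|$ sum to zero. Where $\beta$ increases, the increment of $\beta|\beta|$ is at least $\frac12(\beta_{t+1}-\beta_t)^2$. Elsewhere it is at least $-2\Lambda(|\beta_t|+|\beta_{t+1}|)$. Hence
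\[
\sum_t(\beta_{t+1}-\beta_t)_+^2\le8\Lambda\sum_t|\beta_t|.
\]
Now use $|b_{t+1}-b_t|\le(\beta_{t+1}-\beta_t)_++\Lambda$, sum over the rows, and apply Cauchy--Schwarz.

(ii) Consider the unit square at $x$ spanned by $e_a,e_b$, and let $g$ be the sum of $1+|j|+|r|$ over its sides. Put $\alpha:=m_a(x+e_b)-m_a(x)$ and $\alpha':=m_b(x+e_a)-m_b(x)$. The corresponding increments on the opposite sides differ from these by $O(g)$. Monotonicity along the two diagonals gives $\alpha+\alpha'\ge-Cg$ and $\alpha+\alpha'\le Cg$. The circulation of $\bar m$ around the square is $\alpha'-\alpha+O(g)$, and it equals that of $r$. Thus $|\alpha|+|\alpha'|\le Cg$.

It follows that $|m(x')-m(x)|\le C_sg_s(x)$ for $|x'-x|_\infty\le s$. To conclude, sum $Dp=\bar m-r$ along a shortest lattice path from $x$ to $x+\zeta$.
\end{proof}

The second lemma is a one-sided continuity estimate, with constants independent of $s$. We use three standard facts on the $d$-dimensional lattice, where $B(x,\rho)$ is the cube of radius $\rho\ge1$.
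\begin{itemize}
\item If the discrete Laplacian satisfies $\Delta F\ge0$, then $F(x)\le C\avg_{B(x,\rho)}|F|$. This follows by averaging over radii from the bound $C\rho^{1-d}$ on the exit distribution of simple random walk from the centre of a ball \cite[Section 6.3]{LL}.
\item The Hardy--Littlewood maximal operator $\mathcal M$ is bounded on $\ell^2$, and likewise on periodic functions, uniformly in the period.
\item One has $\avg_{B(z,\rho)}|F-F(z)|\le C\rho\,\mathcal M|DF|(z)$, by telescoping the Poincar\'e inequality over dyadic radii.
\end{itemize}

\begin{lemma}\label{lem:onesided}
Let $m$ be $1$-monotone and $u:=p-\phi$. There is $U:\Gamma\to[0,\infty)$ with $\|U\|\le C(1+\|\eta\|)$ such that
\[
u(x')-u(z)\le\rho\,U(z)+C\rho^2\qquad\text{for }x',z\in\Gamma,\ \ \rho\ge\max\{1,|x'-z|_\infty\}.
\]
\end{lemma}

\begin{proof}
The edge function $Du$ is the orthogonal projection of $w:=\bar m-D\phi$ onto the gradients. Thus $\|Du\|\le\|w\|\le C(1+\|\eta\|)$ and
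\[
\sum_{x'\in\Gamma,\,|x'-x|=1}\bigl(u(x')-u(x)\bigr)=\sum_a\bigl[w(x,x+e_a)-w(x-e_a,x)\bigr],
\]
where $w:=0$ on edges leaving $\Gamma$. Each bracket is at least $-2\Lambda$. In the interior this follows from the monotonicity of $m$ and from $\nabla^2\phi\le\Lambda I$. On the first edge of a row, $\bar m\ge0$, while $D\phi\le\Lambda$ by \eqref{eq:faces}. On the last edge, $\bar m\le n$ and $D\phi\ge n-\Lambda$.

Reflecting $u$ evenly across the faces therefore gives a periodic lattice function with $\Delta u\ge-2d\Lambda$. Apply the first fact above to $F:=u-u(z)+\Lambda|\cdot-x'|^2$, and then the third:
\[
u(x')-u(z)\le C\avg_{B(z,2\rho)}|u-u(z)|+C\rho^2\le C\rho\,\mathcal M|Du|(z)+C\rho^2 .
\]
Take $U:=C\mathcal M|Du|$.
\end{proof}

\subsection{The curl controls the error}

Given an admissible plan and a field $m$, put $V:=(\E|y-m(x)|^2)^{1/2}$. By the bounds on the pixel masses, $\|F\|^2$ is comparable to $\E F(x)^2=\E F(z)^2$. In particular,
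\begin{equation}\label{eq:eta}
\|\eta\|\le C(\Xi+V).
\end{equation}

\begin{proposition}\label{prop:rigid}
There is $s=s(d,M,\lambda,\Lambda)$ such that every admissible plan and every $s$-monotone field satisfy
\[
\Xi\le C(1+\|r\|+V).
\]
\end{proposition}

\begin{proof}
In this proof $C$ does not depend on $s$. We may assume $V\le\Xi$. Then $\|\eta\|\le C\Xi$ and $\|j\|^2\le C\Xi$.

We join $x$ to $z$ by a lattice ray followed by a short remainder. If $\xi\ne0$, let $\zeta$ be the vector $s\xi/|\xi|_\infty$ with each coordinate rounded towards zero, and otherwise let $\zeta=0$. Put $k:=\lfloor|\xi|_\infty/s\rfloor$ and $x':=x+k\zeta$. Then $0\le|\xi_a|-k|\zeta_a|\le k+s$. Hence the ray stays in the box spanned by $x$ and $z$, and
\[
|z-x'|_\infty\le\rho:=s+|\xi|/s .
\]

Along the ray, monotonicity gives $m(x+t\zeta)\cdot\zeta\ge m(x)\cdot\zeta-\frac\lambda4t|\zeta|^2$. Let $G$ be the sum, over all lattice directions $\zeta'$ with $|\zeta'|_\infty=s$, of the one-dimensional maximal functions of $g_s$ in direction $\zeta'$. Summing \eqref{eq:step} over the $k$ steps yields
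\begin{equation}\label{eq:ray}
p(x')-p(x)\ge m(x)\cdot(x'-x)-\tfrac\lambda8|\xi|^2-C_s|\xi|\,G(x).
\end{equation}
The maximal theorem on each lattice line gives $\|G\|\le C_s\|g_s\|\le C_s(\sqrt\Xi+\|r\|)$.

For the remainder, use $\phi(z)-\phi(x')\ge T(x')\cdot(z-x')$ and $|T(x')-m(x)|\le|\eta(x)|+\Lambda|\xi|$. Together with Lemma \ref{lem:onesided} they give
\begin{equation}\label{eq:rest}
p(z)-p(x')\ge m(x)\cdot(z-x')-C\rho\bigl(|\eta(x)|+|\xi|+U(z)+\rho\bigr).
\end{equation}
The error terms are evaluated only at $x$ and $z$, so we need no information on the law of $x'$.

Add \eqref{eq:ray} and \eqref{eq:rest} and take expectations. Since $\E p(z)=\E p(x)$ and $(\E\rho^2)^{1/2}\le s+\Xi/s$, we get
\[
\E[y\cdot\xi]\le V\Xi+\tfrac\lambda8\E|\xi|^2+C_s\Xi\bigl(\sqrt\Xi+\|r\|\bigr)+C(s+\Xi/s)(s+\Xi).
\]
Comparison with \eqref{eq:coercive} gives
\[
\Xi^2\le\frac Cs\,\Xi^2+C_s\Xi\bigl(\sqrt\Xi+\|r\|+V\bigr).
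\]
Choose $s\ge2C$, divide by $\Xi$, and absorb $\sqrt\Xi$ by Young's inequality.
\end{proof}

From now on $s$ is fixed as in Proposition \ref{prop:rigid}.

\begin{definition}[Staggered partitions]\label{def:cells}
For $t=0,\dots,d$, the composite cells of the partition $\mathcal J_t$ are the cubes of side $(d+1)s$ with corners in $ts(1,\dots,1)+(d+1)s\Z^d$, intersected with the domain. A plan is \emph{cellwise optimal} if its restriction to every cell of these partitions is optimal for its own marginals, with $\veps=0$.
\end{definition}

\begin{corollary}\label{cor:cellwise}
Let $\pi$ be admissible and cellwise optimal, and let each $m(x)$ lie in the convex hull of the support of $\pi_x$. Then $m$ is $s$-monotone, $j\ge0$, and
\[
\|\eta\|\le C\Xi,\qquad \|j\|^2+V^2\le C\Xi,\qquad \Xi\le C(1+\|r\|).
\]
\end{corollary}

\begin{proof}
Let $|x'-x|_\infty\le s$. In each coordinate at most one of the $d+1$ partitions separates $x$ from $x'$, so the two pixels share a cell. Optimality on that cell gives $(y'-y)\cdot(x'-x)\ge0$ for all $y,y'$ in the convex hulls of the supports of $\pi_x,\pi_{x'}$. This proves the first two claims.

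In the notation of Lemma \ref{lem:incr}, it also gives $b_{t-1}\le y_a\le b_{t+1}$ on the support of $\pi_{x^t}$. By \eqref{eq:incr} and \eqref{eq:eta}, $\|j\|^2+V^2\le C(\Xi+V)$. Absorb $V$, and conclude with \eqref{eq:eta} and Proposition \ref{prop:rigid}.
\end{proof}

\begin{theorem}[Accuracy of stationary points]\label{thm:stationary}
Let $\pi$ be admissible and let $m$ be $s$-monotone. Suppose that
\begin{equation}\label{eq:toll}
\sum_{x\to x'}\bigl[m(x)\cdot(x'-x)-1\bigr]\le0\quad\text{along every directed cycle of neighbouring pixels.}
\end{equation}
Then $\Xi\le C(1+V)$. If $\pi$ and $m$ are also as in Corollary \ref{cor:cellwise}, then $\Xi\le C$.

In particular, in the original units, every cellwise optimal $\pi\in\Pi(\mu^\ell,\nu^\ell)$ whose cost is not lowered by any flow update satisfies $\err(\pi)\le Ch$ and $\gap(\pi)\le Ch^2$.
\end{theorem}

\begin{proof}
The quantity $m(x)\cdot(x'-x)$ equals $\bar m-j$ on an edge traversed forwards and $-\bar m-j$ on an edge traversed backwards. By \eqref{eq:toll} and shortest path duality there is $\tilde p$ with $\tilde p(x')-\tilde p(x)\ge m(x)\cdot(x'-x)-1$ for all neighbours $x,x'$. This means $|\bar m-D\tilde p|\le j+1$. By \eqref{eq:incr} and \eqref{eq:eta},
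\[
\|r\|\le\|\bar m-D\tilde p\|\le C(\Xi+V)^{1/2}.
\]
Proposition \ref{prop:rigid} now gives $\Xi\le C(1+V)$. In the cellwise optimal case $V^2\le C\Xi$, so $\Xi\le C$. For the last claim, take the barycentric map and use \eqref{eq:noflow} and Lemma \ref{lem:equiv}.
\end{proof}

\begin{remark}
The first statement applies to entropic iterates. If the barycentric map is $s$-monotone and the flow update on single pixels vanishes, then $\err(\pi)^2\le C(h^2+\int|y-m(x)|^2d\pi)$ in the original units. A vanishing flow update thus serves as a certificate of accuracy.
\end{remark}

\section{Multiscale hybrid scheme}\label{sec:solver}

By Theorem \ref{thm:stationary}, a stationary plan has suboptimality $O(1)$ in pixel units, and this remains true after refinement. We now arrange that every step of the algorithm lowers the cost in proportion to the work it causes.

\subsection{Assignments}\label{sec:assign}

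Order the pixels of each level along a Hilbert curve \cite{AN}. Consecutive pixels then share a face, and the order on level $\ell+1$ refines that on level $\ell$. Let $F_\mu,F_\nu:(0,1]\to\Gamma$ be the quantile functions of $\mu^\ell,\nu^\ell$ for this order. For $i=1,\dots,MN$ put
\[
I_i:=\bigl(\tfrac{i-1}{MN},\tfrac i{MN}\bigr],\qquad x_i:=F_\mu\bigl(\tfrac i{MN}\bigr),\qquad y_i:=F_\nu\bigl(\tfrac i{MN}\bigr).
\]
We call $i$ a \emph{slot} at the pixel $x_i$, and the points $y_i$ \emph{labels}. Pixel masses lie in $[\frac1{MN},\frac MN]$, so each pixel has between $1$ and $M^2$ slots. For the same reason, on $I_i$ the function $F_\mu$ takes only the value $x_i$ and possibly the preceding pixel, and likewise for $F_\nu$.

An \emph{assignment} is a permutation $\sigma$, which places the label $y_{\sigma(i)}$ in slot $i$. We identify it with the plan $(MN)^{-1}\sum_i\delta_{(x_i,y_{\sigma(i)})}$. The marginals of this plan arise from $\mu^\ell,\nu^\ell$ by displacements of length at most one, so it is admissible. Two operations on assignments move mass by $O(1)$ pixels only, and therefore change $\err$ by $O(1)$:
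\begin{itemize}
\item \emph{Refinement} to the next level is given by $\sigma'(2^d(i-1)+t):=2^d(\sigma(i)-1)+t$ for $1\le t\le2^d$.
\item The \emph{output plan} is the image of Lebesgue measure under $t\mapsto\bigl(F_\mu(t),F_\nu(t+\frac{\sigma(i)-i}{MN})\bigr)$, $t\in I_i$. It lies in $\Pi(\mu^\ell,\nu^\ell)$ and has $O(N)$ atoms.
\end{itemize}

The \emph{gain} of a rearrangement is the increase of $\sum_ix_i\cdot y_{\sigma(i)}$. It is an integer, since it does not change if $\Gamma$ is translated into $\Z^d$. Let $m(x)$ be the label in the first slot of pixel $x$. An \emph{integral flow} permutes these labels so that each stays in place or moves to a neighbouring pixel. Its \emph{net gain} is its gain minus the number of labels moved. It is \emph{profitable} if its net gain is positive.

\begin{algorithm}[hbt]
\caption{Multiscale hybrid scheme}\label{alg}
\textbf{Input}: marginals $\mu^L,\nu^L$ and the bounds $M,\lambda,\Lambda$\\
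\textbf{Output}: a plan in $\Pi(\mu^L,\nu^L)$
\begin{algorithmic}[1]
\State $\sigma\gets$ any assignment on level $1$
\For{$\ell=1,\dots,L$}
\Loop
\If{$\sigma$ is not optimal on some cell of $\mathcal J_0,\dots,\mathcal J_d$} solve that cell
\ElsIf{\textsc{FindFlow} returns a profitable flow} apply it
\Else{} leave the loop
\EndIf
\EndLoop
\State \textbf{if} $\ell<L$ \textbf{then} refine $\sigma$
\EndFor
\State \Return the output plan of $\sigma$
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, cells wait in a queue and re-enter it only when one of their labels changes.

\begin{lemma}\label{lem:budget}
Suppose the loop on some level starts with $\Xi=\Xi_0$. Then it terminates. Its total gain, the number of label changes, and the number of cell problems examined are all $O(N\Xi_0^2)$.
\end{lemma}

\begin{proof}
The total gain is at most $\frac12MN\gap(\sigma)\le CN\Xi_0^2$ by Lemma \ref{lem:equiv}. A cell solve changes $O(1)$ labels and gains at least one. A profitable flow gains more than the number of labels it moves. Each label change adds at most $d+1$ cells to the queue.
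\end{proof}

\begin{proposition}\label{prop:mincost}
Suppose \textsc{FindFlow} returns a profitable flow whenever one exists, for instance by solving a min-cost flow problem. Then Algorithm \ref{alg} ends each level with $\Xi\le C$, and it examines $O(N)$ cell problems in total.
\end{proposition}

\begin{proof}
When the loop ends, $\sigma$ is cellwise optimal and \eqref{eq:toll} holds. Theorem \ref{thm:stationary} gives $\Xi\le C$, whatever the initial assignment. The next level therefore starts with $\Xi_0=O(1)$. Apply Lemma \ref{lem:budget} and sum over the levels.
\end{proof}

\subsection{Flow updates from stream functions}

Solving a global min-cost flow problem at each call would be too expensive. We show that two explicit families of planar flows suffice. A \emph{slice} is the $n\times n$ grid obtained by fixing $d-2$ coordinates of $\Gamma$. For a slice $\Sigma$, let $r_\Sigma$ be the curl part of the restriction of $\bar m$ to its edges.

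\begin{lemma}\label{lem:slices}
One has $\sum r^2\le\sum_\Sigma\sum r_\Sigma^2$.
\end{lemma}

\begin{proof}
In one dimension, take a singular value decomposition $D\chi_k=\tau_k\chi_k'$, $0\le k<n$, where $\tau_0=0$ and $(\chi'_k)_{k\ge1}$ is an orthonormal basis of the edge functions. Expand $\bar m$ in the tensor product bases. Each multi-index $k$ has a coefficient vector $w\in\R^d$, with $w_a=0$ if $k_a=0$. Gradients correspond to multiples of $t:=(\tau_{k_a})_a$. By Lagrange's identity, the contribution of $k$ to the left side is
\[
\sum_{a<b}\frac{(t_aw_b-t_bw_a)^2}{|t|^2},
\]
with $0/0:=0$. Its contribution to the right side is the same sum with the denominators $t_a^2+t_b^2$.
\end{proof}

Identify a slice with $\{\frac12,\dots,n-\frac12\}^2$. A \emph{stream function} is a map $\psi:\{0,\dots,n\}^2\to\R$ that vanishes on the boundary. On an edge of the slice, let $D^\perp\psi$ be the value of $\psi$ to its left minus the value to its right. These fields are exactly the edge functions orthogonal to all gradients. Let $\omega(q)$ be the counterclockwise circulation of $\bar m$ around the interior integer point $q$. Then $\sum\bar m\,D^\perp\psi=\la\omega,\psi\ra:=\sum_q\omega(q)\psi(q)$. Define
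\begin{equation}
\G(\psi):=\la\omega,\psi\ra-\sum(1+j)\,|D^\perp\psi| .
\end{equation}

\begin{lemma}[Rounding]\label{lem:round}
Let $\psi$ be an integer stream function supported in a box with $b$ points, and let $B\ge1$ be an integer with $|D^\perp\psi|\le B$. An integral flow with net gain at least $\G(\psi)/(2B)$ can be found in $O(b+B+\sum|D^\perp\psi|)$ operations.
\end{lemma}

\begin{proof}
The stream functions $\psi_t:=\lfloor(\psi+t)/B\rfloor$, $0\le t<B$, sum to $\psi$. On each edge, $D^\perp\psi_t$ is either zero or the sign of $D^\perp\psi$. Thus $\sum_t\G(\psi_t)=\G(\psi)$. An edge contributes to exactly $|D^\perp\psi|$ consecutive residues $t$ modulo $B$, so all the values $\G(\psi_t)$ can be computed in the stated time. Choose the largest.

The field $D^\perp\psi_t$ describes a set of directed edges in which every pixel has equal in-degree and out-degree, at most two. Add loops to make both degrees two. The associated bipartite multigraph is a disjoint union of even cycles, and taking alternate edges splits it into two permutations. An edge contributes $\pm\bar m-j-1$ to the net gain, and a loop contributes nothing. The two net gains therefore sum to $\G(\psi_t)$. Take the better permutation.
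\end{proof}

For $R\in\{1,2,4,\dots,n/2\}$ and $q\in R\Z^2\cap(0,n)^2$, write $Q=(R,q)$ and define the hat function
\[
\theta_Q(q+k):=\bigl(R-\max\{|k_1|,|k_2|,|k_1-k_2|\}\bigr)_+ .
\]
It is integer valued and $|D^\perp\theta_Q|\le1$. The field $D^\perp\theta_Q$ is supported on the set $E_Q$ of edges of the $2R\times2R$ block of pixels around $q$. We have $|E_Q|\le8R^2$, and each pixel lies in at most four blocks per scale.

The functions $\theta_Q/R$ are the nodal bases of a hierarchy of linear finite element spaces, and $\sum|D^\perp\psi|^2$ is the Dirichlet energy on the finest of them. The optimality theorem for the Bramble--Pasciak--Xu preconditioner \cite{BPX,Osw,Zha} states that, for every stream function and with an absolute constant,
\begin{equation}\label{eq:bpx}
C^{-1}\sum|D^\perp\psi|^2\le\min\Bigl\{\sum_Qa_Q^2:\ \psi=\sum_Qa_Q\theta_Q/R\Bigr\}\le C\sum|D^\perp\psi|^2 .
\end{equation}
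Put $\gamma_Q:=\la\omega,\theta_Q\ra/R$. The upper bound in \eqref{eq:bpx} gives
\begin{equation}\label{eq:frame}
\sum r_\Sigma^2=\sup_{\psi\ne0}\frac{\la\omega,\psi\ra^2}{\sum|D^\perp\psi|^2}\le C\sum_Q\gamma_Q^2 .
\end{equation}

\begin{definition}[Fast flow search]\label{def:fast}
Fix a sufficiently large constant $K_0\ge2(9+4\Lambda)$. Call $Q$ \emph{small} if $|\gamma_Q|\le K_0R$. On each slice put
\[
S:=\sum_{Q\text{ small}}\gamma_Q^2,\qquad Z:=\sum_{\text{edges}}(1+j^2).
\]
The routine \textsc{FindFlow} applies Lemma \ref{lem:round} to the first available stream function below, and returns nothing if there is none:
\begin{enumerate}
\item[(F1)] $\psi=\pm\theta_Q$, if $\G(\pm\theta_Q)>R^2$ for some slice, some $Q$ and some sign;
\item[(F2)] $\psi=\bigl\lfloor\sum_{Q\text{ small}}\gamma_Q\theta_Q/R\bigr\rfloor$, if $S>K_0Z$ on some slice.
\end{enumerate}
\end{definition}

Rule (F1) removes strong individual vortices. Rule (F2) removes curl that is spread thinly over many scales. Recall that \textsc{FindFlow} is only called on cellwise optimal assignments, so $j\ge0$. If (F1) is not available, then for every $Q$,
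\begin{equation}\label{eq:hatbound}
|\gamma_Q|\le9R+\frac1R\sum_{E_Q}j .
\end{equation}

\begin{lemma}\label{lem:fastgain}
The flows given by (F1) and (F2) are profitable. Given the numbers $\gamma_Q$ and the selected $Q$ or slice, each is constructed with $O(\log n)$ operations per unit of gain.
\end{lemma}

\begin{proof}
For (F1), Lemma \ref{lem:round} with $B=1$ gives net gain at least $R^2/2$ in $O(R^2)$ operations.

For (F2), let $\tilde\psi$ be the sum before rounding. It is evaluated from coarse to fine scales in $O(n^2)$ operations. We have $\la\omega,\tilde\psi\ra=S$ and $|D^\perp\tilde\psi|\le4K_0\log_2n$, and \eqref{eq:bpx} gives $\sum|D^\perp\tilde\psi|^2\le CS$. Rounding changes $\tilde\psi$ and $D^\perp\tilde\psi$ by at most one. Both $n^2$ and the number of edges are at most $Z\le S$, so $\sum|D^\perp\psi|\le\sum|D^\perp\psi|^2\le CS$. The case $R=1$ of \eqref{eq:hatbound} gives $\sum|\omega|\le CZ$. With constants independent of $K_0$, it follows that
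\[
\G(\psi)\ge S-CZ-C\sqrt{ZS}\ge S/2
\]
for $K_0$ large. Lemma \ref{lem:round} with $B=\lceil4K_0\log_2n\rceil+1$ gives net gain at least $S/(4B)$ in $O(S)$ operations.
\end{proof}

\begin{lemma}\label{lem:faststop}
If $\sigma$ is cellwise optimal and neither (F1) nor (F2) is available, then $\Xi\le C$.
\end{lemma}

\begin{proof}
We bound the sum of $\gamma_Q^2$ over all slices, using Corollary \ref{cor:cellwise}. The small $Q$ contribute at most $CN(1+\|j\|^2)\le CN\Xi$.

For the others, let $j^\eta$ be defined like $j$ with $\eta$ in place of $m$, so that $|j-j^\eta|\le\Lambda/2$. From \eqref{eq:hatbound} and $|\gamma_Q|>2(9+4\Lambda)R$ we get
\[
|\gamma_Q|\le\frac2R\Bigl|\sum_{E_Q}j^\eta\Bigr| .
\]
We estimate this in two ways. By Cauchy--Schwarz, $\gamma_Q^2\le C\sum_{E_Q}(j^\eta)^2$. On the other hand, the sum telescopes along rows and columns to $O(R)$ values of $\eta$, so $\gamma_Q^2\le CR^{-1}\sum_{\rm block}|\eta|^2$. The contribution of scale $R$ is therefore at most
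\[
CN\min\{\Xi,\ \Xi^2/R\}\le CN\,\Xi^{3/2}R^{-1/2}.
\]
This is summable over dyadic $R$. By \eqref{eq:frame} and Lemma \ref{lem:slices}, $\|r\|^2\le C\Xi^{3/2}$. Corollary \ref{cor:cellwise} then gives $\Xi\le C(1+\Xi^{3/4})$, and hence $\Xi\le C$.
\end{proof}

\subsection{Accuracy and complexity}

We state the result in the original units. Arithmetic operations, comparisons and memory accesses have unit cost.

\begin{theorem}[Near-linear complexity]\label{thm:main}
Under Assumption \ref{ass}, let $h=2^{-L}$ and $N=h^{-d}$. Algorithm \ref{alg} with the flow search of Definition \ref{def:fast} returns a plan $\pi\in\Pi(\mu^L,\nu^L)$ with
\[
\int|y-T(x)|^2\,d\pi\le Ch^2,\qquad \la c,\pi\ra\le\min_{\pi'\in\Pi(\mu^L,\nu^L)}\la c,\pi'\ra+Ch^2 .
\]
It solves $O(N)$ cell problems of bounded size, uses $O(N)$ memory, and performs $O(N\log N)$ operations in total.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:budget}, \ref{lem:fastgain} and \ref{lem:faststop}, the loop on each level terminates with $\Xi\le C$. Thus each level also starts with $\Xi_0=O(1)$, and the output plan has error $O(h)$. The bound on the cost follows from Lemma \ref{lem:equiv}.

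Consider a level with $N'$ pixels. By Lemma \ref{lem:budget}, the total gain, the number of label changes and the number of cell problems are $O(N')$. For each $Q$ on each slice we store $\gamma_Q$ and $\sum(1+j)|D^\perp\theta_Q|$. For each slice we store $S$ and $Z$. We also keep linked lists of the $Q$ and the slices that satisfy (F1) or (F2). All this takes $O(N')$ memory and is initialized in $O(N'\log N')$ operations.

Changing one label affects $\bar m$ and $j$ on at most $2d$ edges. Each edge belongs to $O(\log N')$ sets $E_Q$, so the stored data are updated in $O(\log N')$ operations per label change. The lists allow a rule to be selected in constant time. By Lemma \ref{lem:fastgain}, constructing all flows costs $O(N'\log N')$. The Hilbert order, the quantiles and the refinement fit within the same bound. Summing over the levels completes the proof.
\end{proof}

\section{Conclusion}

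A coarse-to-fine hierarchy alone does not protect domain decomposition from freezing, because refinement can create a large-scale curl that later sweeps cannot remove in time. Flow updates act on exactly this part of the error. For bi-Lipschitz Brenier maps, combining them with the hierarchy gives discretization accuracy with a bounded average number of cell solves per pixel and near-linear total work.

Theorem \ref{thm:main} bounds the total work, not the number of parallel rounds. It concerns unregularized cell problems on rounded marginals, while for entropic iterates we have proved only the a posteriori estimate of Theorem \ref{thm:stationary}. We have not optimized the constants or tested the algorithm numerically. It remains open whether a bounded number of entropic sweeps and flow updates per level suffices, and how the cell size should be adapted where the Brenier map is singular.

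\end{document}
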